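# PATHOLOGY ON GAME TREES: A PROOF BY COUNTING STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nau's pathology theorem concerns minimax search with independent, identically distributed evaluation errors on a family of game trees $G(m,n)$. It says that for almost every error distribution on a given finite range, deep search is asymptotically no better than a random choice on all but finitely many of these trees. This paper proves the theorem from the definitions by a union bound over one player's strategies, with an explicit rate of convergence. It also shows that the finite set of exceptional trees must be allowed to depend on the error distribution.

## I INTRODUCTION

A program that cannot search a game to its end usually stops at a fixed depth, estimates the positions there, and backs up the estimates by minimaxing. Nau [3, 4, 6] discovered that raising the depth can destroy the information in the estimates: all available moves come to look alike, and the program can only guess. The precise statement is Theorem 1 of [4]. Beal [1] found a similar effect independently, and Pearl [9] analyzed it further.

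The established route to Nau's theorem follows the distribution of minimax values up the tree and compares it with the case of identically distributed tips. That case is governed by the Last Player Theorem [5] (see also [8]). For branching factor $b$, one locates the fixed points of the map $p\mapsto(1-(1-p)^b)^b$, determines where its iterates converge, and shows that its interior fixed point $w_b$ tends to $0$ as $b$ grows. The work closest to this paper is [7], where Nau proves pathology on every tree of large enough constant branching factor, under conditions on the evaluation function.\*

The proof given here needs no recurrence for distributions, no comparison process, and no fixed points. The player who moves last obtains the best possible value unless the opponent has a strategy that avoids that value at every tip. We count the strategies and find that, for large $b$, there are too few for this to be likely.

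The explanation of pathology by ties favoring the last player is Nau's. Certifying a minimax value by a strategy, or solution tree, is standard [8, 12]. Summing probabilities over certificates goes back to Peierls [10], and an argument of that kind is applied to a different random minimax game in [2]. The contribution here is the direct proof of Nau's theorem that these ideas give when combined.

Section II describes the model. Section III proves the theorem and then examines the order of its quantifiers. Section IV contains closing remarks.

\* The description of the earlier proofs is from recollection and has not been checked against their full texts. Nothing below depends on them.

## II THE MATHEMATICAL MODEL

The model is that of [4]. Two players, Max and Min, move alternately. Each node has a sign, "+" if it is a win for Max and "−" if it is a win for Min. A node is *critical* if it is a win for the player to move, and a move from it is *correct* if it preserves the sign. All children of a noncritical node share its sign.

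The evaluation function takes values in $\{0,1,\dots,r\}$, where $r\ge1$. Its values at different nodes are independent. It returns $i$ with probability $f(i)$ at a "+" node and with probability $f(r-i)$ at a "−" node. Its *probability vector* is $P=(f(0),\dots,f(r))$. "Almost every $P$" refers to Lebesgue measure on the simplex of these vectors.

A depth $d$ search from a node $g$ evaluates the nodes $d$ levels below $g$, which we call *tips*. Above the tips, the *value* of a max node is the largest value of its children, and the value of a min node is the smallest. The player at $g$ moves to a child of best value, breaking ties uniformly at random. The *height* of a node is its number of levels above the tips.

## III RESULTS

Fix positive integers $m$ and $n$, and write $b=m+n$. In the infinite tree $G(m,n)$ each node has $b$ children, and exactly $m$ of the moves from each critical node are correct. Let $D_{m,n}(P,d)$ be the probability that a depth $d$ search from a critical node $g$ selects a correct move. By the symmetry between the players, it does not depend on $g$. A guess is correct with probability $m/b$.

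**Theorem 1 (Nau).** *Let $P$ satisfy $f(0)>0$ and $f(r)>0$, as almost every $P$ does. Then for all but finitely many pairs $(m,n)$,*

$$\lim_{d\to\infty}D_{m,n}(P,d)=\frac{m}{m+n}.$$

*Specifically, put $q=1-\min\{f(0),f(r)\}$ and $\lambda=bq^{b-1}$. The limit holds whenever $\lambda<1$.*

*Proof.* Since $q<1$, we have $\lambda<1$ for all large $b$, hence for all but finitely many pairs $(m,n)$. Fix such a pair, let $d\ge3$, and put $k=\lfloor (d-1)/2\rfloor$. Assume that the parents of the tips are max nodes; otherwise interchange Max with Min and $r$ with $0$ in what follows. Call a node *bad* if its value is not $r$. The tips are bad independently, each with probability at most $q$.

Let $x$ be a node of height $2k$, so that $x$ is a min node. A *strategy* at $x$ is a subtree obtained by descending from $x$ to the tips, keeping one child of each min node reached and all children of each max node reached. Every strategy has

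$$N=1+b+\dots+b^{k-1}$$

min nodes above the tips, and $b^k=(b-1)N+1$ tips. It is specified by $N$ successive choices among $b$ children, so there are $b^N$ strategies.

A bad min node has a bad child, and a bad max node has only bad children. So if $x$ is bad, then some strategy at $x$ has only bad tips. Hence

$$\Pr(x\text{ is bad})\le b^Nq^{(b-1)N+1}\le\lambda^N.$$

The nodes of height $2k$ are either the children or the grandchildren of $g$, so there are at most $b^2$ of them. If none is bad, then all children of $g$ have value $r$, and the move is a guess. Therefore

$$\left|D_{m,n}(P,d)-\frac mb\right|\le b^2\lambda^N. \tag{1}$$

As $d\to\infty$ we have $N\to\infty$, and the right side tends to $0$. ∎

This is the entire proof of the main theorem of [4]. Since $N\ge b^{k-1}$, inequality (1) also shows that the convergence is doubly exponential in the depth when $\lambda<1$. For example, if $f(0)$ and $f(r)$ are both at least $0.1$, this applies to every tree with $m+n\ge35$.

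Theorem 1 takes the quantifiers in the order in which they are written in [4]: first $P$, then the finite set of exceptional pairs. One might ask whether a single finite set could serve for almost every $P$. It cannot, because by the next result every pair with $m\ge2$ is exceptional for a set of vectors of positive measure. The idea that a second winning move suppresses small errors is known from Schrüfer's work [11].

**Theorem 2.** *If $m\ge2$ and $f(r)>1-1/b^2$, then $\lim_{d\to\infty}D_{m,n}(P,d)=1$.*

*Proof.* Call a node *exact* if it is a "+" node of value $r$ or a "−" node of value $0$. Let $a_j$ and $c_j$ be the probabilities that a critical and a noncritical node of height $j$, respectively, are not exact. Then $a_0=c_0=1-f(r)<1/b^2$.

A critical node is exact if any of its $m$ children of the same sign is exact, and these children are noncritical. A noncritical node is exact if all its children are exact, and these children are critical. Thus

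$$a_{j+1}\le c_j^m\le c_j^2,\qquad c_{j+1}\le ba_j.$$

It follows that $bc_{j+2}\le(bc_j)^2$, and that $bc_0$ and $bc_1$ are less than $1$. So $c_j\to0$ and $a_j\to0$. With probability tending to $1$, all children of $g$ are exact, and then the move is correct. ∎

For $m=1$ no tree need be excluded. We include a proof because Figure 1 of [4] shows $G(1,1)$, on which $\lambda=2q\ge1$. Recurrences of the kind used in this proof are standard [1, 6, 9], and no priority is claimed for the result.

**Theorem 3.** *If $f(0)>0$ and $f(r)>0$, then $\lim_{d\to\infty}D_{1,n}(P,d)=1/(n+1)$ for every $n\ge1$.*

*Proof.* Define the *score* of a node of value $v$ to be $v$ at a max node and $r-v$ at a min node. A parent's score is $r$ minus the least score of its children. Fix $t_0\in\{1,\dots,r\}$ and put $t_{j+1}=r+1-t_j$. Let $x_j$ and $y_j$ be the probabilities that a critical and a noncritical node of height $j$, respectively, have score at least $t_j$. A parent scores less than $t_{j+1}$ exactly when all its children score at least $t_j$, so

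$$x_{j+1}=1-y_jx_j^n,\qquad y_{j+1}=1-x_j^{n+1}.$$

By hypothesis $x_0$ and $y_0$ lie in $(0,1)$, and hence so do all $x_j$ and $y_j$. The recurrences give

$$x_{j+1}-y_{j+1}=x_j^n(x_j-y_j),\qquad 
\frac{1-x_{j+2}}{1-x_j}=x_{j+1}^n(1+x_j+\dots+x_j^n).$$

If $x_j$ tended to $1$, the ratio in the second identity would tend to $n+1>1$, which is impossible for positive numbers $1-x_j$ tending to $0$. So $x_j$ is infinitely often below some constant less than $1$, and the first identity gives $x_j-y_j\to0$.

This holds for each of the $r$ choices of $t_0$. Hence the total variation distance between the score distributions of critical and noncritical nodes of height $j$ tends to $0$.

The children of $g$ have independent scores. Give the one correct child the same score distribution as its $n$ siblings. This changes the probability of choosing it by at most the above distance at $j=d-1$. After the change, that probability is $1/(n+1)$ by symmetry. ∎

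Theorems 2 and 3 together show that a fixed tree $G(m,n)$ has the limit $m/(m+n)$ for almost every $P$ if and only if $m=1$.

## IV CONCLUSIONS

Nau's theorem comes down to one comparison. Each decision in a strategy against the last player multiplies the number of strategies by $b$, but it also adds $b-1$ tips that must all be bad. Pathology follows once $bq^{b-1}<1$.

This condition is not claimed to be sharp. It asks that $\min\{f(0),f(r)\}$ exceed $1-b^{-1/(b-1)}$. That is somewhat larger than the threshold $w_b$ of the Last Player Theorem, although both are asymptotic to $(\ln b)/b$. The theorem in [4] names no threshold, so no part of its statement is lost.

The proof of Theorem 1 uses only two facts. Every node has $b$ children, and any given $s$ tips all miss the last player's best value with probability at most $q^s$. Inequality (1) therefore holds for any arrangement of signs and any dependent evaluations with these two properties, with $m$ the number of correct moves at $g$. As Nau showed in [7], the regular sign pattern of $G(m,n)$ is not what causes pathology.
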